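# Product Classifiers Are Complete: The Exact PAC-Bayes Bound for General Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the PAC-Bayes theorem can prove about the losses of a convex combination of classifiers. A single inequality between the empirical and true margin distributions bounds all losses at once. It is asymptotically exact, leading constant included: in the worst case, no prior fixed in advance, on any space of hypotheses, yields more. We also show that every reduction of a continuous loss to a Gibbs risk can be replaced, at no extra cost, by one that draws independent voters, and we characterize the losses that have such a reduction.

## 1 Introduction

The PAC-Bayes theorem [1, 2, 3] bounds the risk of a Gibbs classifier, which is linear in the posterior $Q$. The losses that matter for a $Q$-weighted vote are not linear, and the Gibbs risk says little about them when the voters are weak. Germain, Lacasse, Laviolette and Marchand [4] dealt with this by changing the hypothesis space. They expanded the loss in a Taylor series and read the series as the Gibbs risk of a product of randomly many voters. Their bound deteriorates with the absolute sum $c$ of the coefficients, which is already infinite for a moderately steep sigmoid. Other changes of hypothesis space use pairs of voters [5, 6], sampled committees [7, 8, 9], or Dirichlet distributions on the weights [10, 11].

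This leaves open what the best change of hypothesis space can achieve. The converse results we know of answer other questions. Foong et al. [12] optimize the form of the inequality for a given prior and a linear loss. Livni and Moran [13] show that PAC-Bayes cannot certify the learning of thresholds. The margin bound of Larsen and Schalburg [14] matches the lower bound of Grønlund et al. [15], but it concerns one margin threshold and holds up to constant factors.

We answer the question for every pair of margin distributions. Theorem 1 bounds a divergence between the empirical and true margin distributions by the usual PAC-Bayes complexity term. It is a short combination of product priors [4, 8] with the multinomial PAC-Bayes inequality [5, 16]. Our main result is its converse, Theorem 2: a pair of margin distributions that satisfies this inequality strictly cannot be excluded by any prior, however many posteriors are combined. We then evaluate the bound for general losses (Theorem 3) and for the majority vote (Corollary 2), and find the exact scope of the reduction of [4] (Theorem 4).

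The converse concerns PAC-Bayes arguments whose prior depends neither on the sample nor on the data distribution. It is not a lower bound for all methods of proof. Indeed, it will show that such arguments cannot recover the contraction bound for Lipschitz losses [17].

## 2 Basic Definitions and Motivation

An example is a pair $z=(\mathbf x,y)\in\mathcal Z=\mathcal X\times\{-1,+1\}$. The sample $S=\langle z_1,\dots,z_m\rangle$ is drawn from $D^m$, and $D_S$ is its empirical distribution. We write $D(f)$ for the integral of $f$ under $D$, $I(\cdot)$ for an indicator, and $\|\cdot\|$ for the supremum norm. The Kullback-Leibler divergence is $\mathrm{KL}$, or $\mathrm{kl}$ between Bernoulli distributions.

For a posterior $Q$ on a set $\mathcal H$ of binary classifiers, let
$$W_Q(z)\overset{\text{def}}{=}\mathop{\mathbf E}_{h\sim Q}I(h(\mathbf x)\ne y).$$
The margin of the vote is $1-2W_Q(z)$. We call the laws $\mu_Q^D$ and $\widehat\mu_Q$ of $W_Q$, under $D$ and $D_S$, the true and empirical *margin distributions*. A *loss* is a bounded measurable function $\zeta$ on $[0,1]$. Its expected and empirical values are $\zeta_Q=\mu_Q^D(\zeta)$ and $\widehat{\zeta_Q}=\widehat\mu_Q(\zeta)$.

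For $\zeta(w)=\frac12+\frac12\sum_{k\ge1}g(k)(2w-1)^k$, the method of [4] represents $\frac12+(\zeta_Q-\frac12)/c$ as a Gibbs risk, with $c=\sum_k|g(k)|$. It multiplies $\mathrm{KL}(Q\|P)$ by $\overline k=\sum_kk|g(k)|/c$. A product of $k$ voters records only the parity of their number of errors. We keep the number itself, whose law under a margin distribution $\mu$ is
$$B_k\mu(a)\overset{\text{def}}{=}\int\binom ka w^a(1-w)^{k-a}\,d\mu(w),\qquad a=0,\dots,k .$$
We compare margin distributions through
$$\Delta(\nu\|\mu)\overset{\text{def}}{=}\sup_{k\ge1}\frac1k\,\mathrm{KL}(B_k\nu\|B_k\mu).\tag{1}$$
This divergence is jointly convex and weakly lower semicontinuous. Its term $k=1$ is the usual $\mathrm{kl}$ between the two Gibbs risks.

To state a converse, we need a general form of the PAC-Bayes inequality. A *bet* $b$ consists of finitely many bounded functions $G_a:\mathcal Z\to[0,\infty)$ and a probability vector $(\theta_a)$. Its payoff against a distribution $D$ is
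$$b_D(z)\overset{\text{def}}{=}\sum_a\frac{\theta_aG_a(z)}{D(G_a)},$$
where $0/0=0$ and $t/0=\infty$ for $t>0$. Fix $\delta\in(0,1)$. A prior $\overline P$ on any measurable family of bets defines the set of distributions
$$\mathcal C_{\overline P}(S)\overset{\text{def}}{=}\Big\{D':\ \mathop{\mathbf E}_{b\sim\overline P}\ \prod_{i=1}^m b_{D'}(z_i)\le\frac1\delta\Big\}.\tag{2}$$
Since $D(b_D)\le1$, Markov's inequality shows that $D\in\mathcal C_{\overline P}(S)$ with probability at least $1-\delta$. By the change of measure inequality, each $D'\in\mathcal C_{\overline P}(S)$ satisfies
$$\forall\,\overline Q:\quad\mathop{\mathbf E}_{b\sim\overline Q}\frac1m\sum_{i=1}^m\ln b_{D'}(z_i)\le\frac1m\Big[\mathrm{KL}(\overline Q\|\overline P)+\ln\frac1\delta\Big].\tag{3}$$

The familiar inequalities are of this form. Let $\ell$ be the loss function of a hypothesis drawn from a prior on an arbitrary space.

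- For zero-one valued $\ell$, take $(G_0,G_1)=(1-\ell,\ell)$, with $\theta_1$ uniform on $\{0,\frac1m,\dots,1\}$ under the prior and equal to $D_S(\ell)$ under the posterior. This gives the theorem of [3] used in [4].
- The single function $G=e^{-\lambda\ell}$ gives Catoni's bound [18].
- The pair $(1-\ell,\ell)$ for $[0,1]$-valued $\ell$, with an arcsine prior on $\theta_1$, gives the coin-betting bound of Jang et al. [19]. They show that it implies the kl and empirical Bernstein inequalities.

Union bounds are also included, because priors $\overline P_j$ used at levels $\delta_j$ summing to $\delta$ can be merged into $\sum_j(\delta_j/\delta)\overline P_j$.

An argument may apply Equation 3 to many posteriors, at many scales, and combine the results with any deterministic inequalities. Its conclusion then holds for every $D'\in\mathcal C_{\overline P}(S)$. Our task is therefore to find which margin distributions a prior can keep out of this set.

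## 3 A PAC-Bayes Bound for the Margin Distribution and Its Converse

Given a prior $P$ on $\mathcal H$, define the *product prior* $P^*$ as follows. Draw $k\ge1$ with probability $2^{-k}$, and draw $\mathbf h=(h_1,\dots,h_k)$ from $P^k$. For $a=0,\dots,k$, let $G_a$ indicate that exactly $a$ of these voters err. Draw $\theta$ uniformly among the probability vectors whose entries are multiples of $1/m$. There are at most $(m+1)^k$ such vectors.

Let $D'\in\mathcal C_{P^*}(S)$, and let $\widehat p_{\mathbf h}$ and $p_{\mathbf h}$ be the laws of the number of errors under $D_S$ and $D'$. Consider the posterior that fixes $k$, draws $\mathbf h\sim Q^k$, and sets $\theta=\widehat p_{\mathbf h}$. Convexity and Equation 3 give
$$\mathrm{KL}(B_k\widehat\mu_Q\|B_k\mu_Q^{D'})\le\mathop{\mathbf E}_{\mathbf h\sim Q^k}\mathrm{KL}(\widehat p_{\mathbf h}\|p_{\mathbf h})\le\frac{k\,\mathrm{KL}(Q\|P)+k\ln(2(m+1))+\ln\frac1\delta}{m}.$$
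Dividing by $k$ proves our first theorem.

**Theorem 1** *For any $\mathcal H$, any prior $P$ on $\mathcal H$, and any $D'\in\mathcal C_{P^*}(S)$,*
$$\forall Q\text{ on }\mathcal H:\quad\Delta(\widehat\mu_Q\|\mu_Q^{D'})\le\kappa_Q\overset{\text{def}}{=}\frac1m\Big[\mathrm{KL}(Q\|P)+\ln\frac{2(m+1)}\delta\Big].$$
*In particular, with probability at least $1-\delta$, all posteriors and all losses satisfy $\zeta_Q\le\Phi_\zeta(\widehat\mu_Q,\kappa_Q)$, where*
$$\Phi_\zeta(\nu,\kappa)\overset{\text{def}}{=}\sup\{\mu(\zeta):\Delta(\nu\|\mu)\le\kappa\}.\tag{4}$$

The loss may be chosen after seeing the data. Equation 4 is a convex program, and keeping only finitely many values of $k$ still gives a valid bound.

We now show that no other prior does better. The voters will be decision stumps on $n$ binary attributes:
$$\mathcal X=\{-1,+1\}^n,\qquad h_j(\mathbf x)=x_j,\qquad P\text{ uniform on }\{h_1,\dots,h_n\}.$$
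Put $s_j=I(x_j\ne y)$, so that an example is determined by $(\mathbf s,y)$, and let $U$ be uniform on $\mathcal Z$. For $J\subseteq\{1,\dots,n\}$ and a law $\nu$ on $[0,1]$, define $D_{J,\nu}$ by drawing $w\sim\nu$ and making the bits $\mathbf s_J=(s_j)_{j\in J}$ independent Bernoulli$(w)$ variables. The other bits and the label are independent and uniform.

Let $|J|=M$, and let $Q_J$ be uniform on the stumps in $J$. Then $\mathrm{KL}(Q_J\|P)=\ln(n/M)$. Under $D_{J,\nu}$ we have $\mathbf E|W_{Q_J}-w|\le1/(2\sqrt M)$. Writing $\mathrm{dist}$ for the Wasserstein distance of order one, we obtain
$$\mathrm{dist}\big(\mu_{Q_J}^{D_{J,\nu}},\nu\big)\le\frac1{2\sqrt M}.\tag{5}$$

A bet may be an arbitrary function of all $n$ attributes. Nevertheless, on these distributions its mean is sensitive only to a short list of them. The next lemma is the Fourier list-decoding argument familiar from long code tests [20]. Call a distribution *$J$-local* if its density with respect to $U$ depends only on $\mathbf s_J$. Such a density is at most $2^{M}$.

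**Lemma 1** *Let $\phi_a:\mathcal Z\to[0,1]$ be finitely many functions, $(\theta_a)$ a probability vector, $1\le M\le n$ and $\eta>0$. There is a set $L$ of at most $M/\eta^2$ attributes with the following property. For every $J$ of size $M$, and all $J$-local $D_1,D_2$ that give the same law to $\mathbf s_{J\cap L}$,*
$$\sum_a\theta_a|D_1(\phi_a)-D_2(\phi_a)|\le2^{M+1}\eta.\tag{6}$$
*Moreover, if $J$ is uniform among the sets of size $M$, then for all $t>0$,*
$$\mathop{\mathbf E}_J\,t^{|J\cap L|}\le\exp\Big(\frac{tM^2}{\eta^2n}\Big).\tag{7}$$

**Proof** The functions $\chi_A=\prod_{j\in A}(-1)^{s_j}$ are orthonormal under $U$. Call $A$ *heavy* if $|A|\le M$ and $\sum_a\theta_aU(\phi_a\chi_A)^2>\eta^2$. By Bessel's inequality there are at most $\eta^{-2}$ heavy sets. Let $L$ be their union.

The density of $D_i$ is $\sum_{A\subseteq J}D_i(\chi_A)\chi_A$, and $D_1(\chi_A)=D_2(\chi_A)$ for $A\subseteq J\cap L$. Hence
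$$|D_1(\phi_a)-D_2(\phi_a)|\le2\sum_{A\subseteq J,\ A\not\subseteq L}|U(\phi_a\chi_A)|.$$
None of these sets $A$ is heavy, so averaging over $a$ and applying Jensen's inequality gives Equation 6. Finally, $\Pr(T\subseteq J)\le(M/n)^{|T|}$ for every $T$. Therefore
$$\mathop{\mathbf E}_Jt^{|J\cap L|}\le\sum_{T\subseteq L}(tM/n)^{|T|}\le e^{tM|L|/n}.\qquad∎$$

The list does not depend on $J$. By Equation 7, a prior can give weight only about $n^{-k}$ to the bets whose list meets a typical $J$ in $k$ attributes. By Equation 6, such a bet sees no more than $k$ voters. This is the same trade-off that the product prior achieves, and it leads to our main theorem.

**Theorem 2** *Let $\nu,\mu$ be laws on $[0,1]$ with $\Delta(\nu\|\mu)<\kappa<\infty$, and let $\varepsilon>0$. For all sufficiently large $m$, the following holds for the stumps on $n=\lfloor e^{\kappa m}\rfloor$ attributes. For every prior $\overline P$ on bets, there are a distribution $D$ and a posterior $Q$ with $\mathrm{KL}(Q\|P)\le\kappa m$ such that*
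$$\Pr_{S\sim D^m}\Big(\mathrm{dist}(\widehat\mu_Q,\nu)\le\varepsilon\ \text{ and }\ \exists D'\in\mathcal C_{\overline P}(S):\ \mathrm{dist}(\mu_Q^{D'},\mu)\le\varepsilon\Big)\ge1-\delta-\varepsilon .$$

**Proof** Fix an integer $M\ge\varepsilon^{-2}$ and a number $\kappa'$ with $\Delta(\nu\|\mu)<\kappa'<\kappa$. For a set $J$ of size $M$, to be chosen last, take $D=D_{J,\nu}$, $Q=Q_J$, and
$$D'=(1-2m^{-2})D_{J,\mu}+m^{-2}U+m^{-2}D_S .$$
By Equation 5 and the law of large numbers, both distance conditions hold with probability tending to one, uniformly in $J$. It remains to show that $D'\in\mathcal C_{\overline P}(S)$ with the required probability.

*Typical samples.* For $T\subseteq J$, let $\Lambda_T(z)$ be the probability of $\mathbf s_T$ under $D_{J,\nu}$ divided by its probability under $D_{J,\mu}$, with $\Lambda_\emptyset=1$. Both laws are exchangeable, so for $T\neq\emptyset$,
$$D(\ln\Lambda_T)=\mathrm{KL}(B_{|T|}\nu\|B_{|T|}\mu)<|T|\kappa' .$$
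In particular, $0<\Lambda_T<\infty$ almost surely under $D$. Let $\mathcal E_J$ be the event that
$$\prod_{i=1}^m\Lambda_T(z_i)\le e^{m\kappa'|T|}\quad\text{for all }T\subseteq J.\tag{8}$$
Its probability depends on neither $n$ nor $J$, and it tends to one because $M$ is fixed.

*Truncation.* Fix a bet $b=(\theta_a,G_a)_a$. Let $t_a$ be the largest value of $G_a$ for which $U(G_a\ge t_a)\ge m^{-5}$. Put $\phi_a=\min(G_a/t_a,1)$ if $t_a>0$, and $\phi_a=1$ otherwise. Then
$$U(\phi_a)\ge m^{-5},\qquad U(G_a>t_a)<m^{-5},$$
$$D'(\phi_a)\ge N_a\overset{\text{def}}{=}(1-2m^{-2})D_{J,\mu}(\phi_a)+m^{-7}.$$
At a sample point we always have $G_a(z_i)/D'(G_a)\le m^3$, because $D'$ gives that point mass at least $m^{-3}$. If $0<G_a(z_i)\le t_a$, the ratio is at most $\phi_a(z_i)/N_a$, because $G_a\ge t_a\phi_a$ with equality at $z_i$. Consequently $b_{D'}(z_i)\le F(z_i)$ for all $i$, where
$$F\overset{\text{def}}{=}\sum_a\theta_a\Big[\frac{\phi_a}{N_a}+m^3I(G_a>t_a)\Big].$$
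The function $F$ does not depend on $S$.

*Change of measure.* Apply Lemma 1 to $(\theta_a,\phi_a)$ with $\eta=m^{-9}$. The resulting list $L$ depends on $b$ but not on $J$. Put $T=J\cap L$.

Define $D''$ by drawing $\mathbf s_T$ as under $D_{J,\mu}$ and completing the example by its conditional law under $D$ (uniformly, where that law is undefined). Then $D(F/\Lambda_T)\le D''(F)$. Moreover, $D''$ is $J$-local and agrees with $D_{J,\mu}$ on $\mathbf s_T$. Equation 6 and the density bound $2^M$ give, for $m\geq 2$,
$$D''(F)\le\frac1{1-2m^{-2}}+m^7\,2^{M+1}m^{-9}+m^3\,2^Mm^{-5}\le1+\frac{2^{M+3}}{m^2}.$$
By Equation 8 and the independence of the examples,
$$\mathop{\mathbf E}_S\Big[I(\mathcal E_J)\prod_ib_{D'}(z_i)\Big]\le e^{m\kappa'|T|}\,D(F/\Lambda_T)^m\le e^{m\kappa'|J\cap L|}\exp\Big(\frac{2^{M+3}}m\Big).$$

*Choice of $J$.* Average over a uniform $J$, using Equation 7 with $t=e^{m\kappa'}$, and then over $b\sim\overline P$:
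$$\mathop{\mathbf E}_J\mathop{\mathbf E}_S\Big[I(\mathcal E_J)\mathop{\mathbf E}_{b\sim\overline P}\prod_ib_{D'}(z_i)\Big]\le\exp\Big(\frac{2^{M+3}}m+\frac{M^2m^{18}e^{m\kappa'}}n\Big).$$
Since $\kappa'<\kappa$, the right side is $1+o(1)$, uniformly in $\overline P$. Choose a $J$ for which the expectation over $S$ is at most this value. Markov's inequality gives
$$\Pr\big(D'\notin\mathcal C_{\overline P}(S)\big)\le\Pr(\text{not }\mathcal E_J)+\delta(1+o(1))=\delta+o(1).\qquad∎$$

Theorems 1 and 2 meet at $\Delta=\mathrm{KL}/m$. The prior in Theorem 2 may even be designed with knowledge of $\nu$, $\mu$ and the loss of interest. For a given loss, we obtain the following statement.

**Corollary 1** *Let $\zeta$ be a lower semicontinuous loss, $\nu$ a law on $[0,1]$, and $\kappa,\varepsilon>0$. For all large $m$ and every prior $\overline P$ on bets for the stump problem, there are $D$ and $Q$ with $\mathrm{KL}(Q\|P)\le\kappa m$ such that, with probability at least $1-\delta-\varepsilon$,*
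$$\mathrm{dist}(\widehat\mu_Q,\nu)\le\varepsilon\quad\text{and}\quad\sup_{D'\in\mathcal C_{\overline P}(S)}\mu_Q^{D'}(\zeta)\ge\Phi_\zeta(\nu,\kappa)-\varepsilon.$$

**Proof** Take a nearly optimal law in Equation 4 and mix in a small amount of $\nu$. By convexity, this gives a $\mu$ with $\Delta(\nu\|\mu)<\kappa$ and $\mu(\zeta)>\Phi_\zeta(\nu,\kappa)-\varepsilon$. The last inequality persists in a neighborhood of $\mu$, by lower semicontinuity. Apply Theorem 2 with a small enough accuracy. ∎

The corollary covers the majority vote error $I(w>1/2)$ and every continuous loss. For continuous $\zeta$, compactness makes $\Phi_\zeta$ upper semicontinuous. The bound of Theorem 1 is then asymptotically at most $\Phi_\zeta(\nu,\kappa)$ on these problems, so this number is exactly the best worst-case bound that a fixed prior can give.

## 4 Bound Behavior for Specific Losses

We now look for the quantity that replaces $c$. For $d\geq1$, let $E_d(f)$ be the uniform distance on $[0,1]$ from $f$ to the polynomials of degree less than $d$. Put $f^\circ(t)=f(\frac{1+\cos t}2)$. We use three classical facts [21].

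- *Bernstein:* a trigonometric polynomial $q$ of degree at most $d$ has $\|q'\|\le d\|q\|$.
- *Markov:* a polynomial $q$ of degree at most $d$ has $\|q'\|\le d^2\|q\|$ on $[-1,1]$.
- *Favard:* $E_d(f)\le\frac\pi2d^{-j}\|(f^\circ)^{(j)}\|$ when $f^\circ$ has $j\geq1$ continuous derivatives.

For $u:\{0,\dots,k\}\to\mathbb R$, let $\widetilde u(w)=\sum_a\binom kaw^a(1-w)^{k-a}u(a)$, so that $\mu(\widetilde u)=B_k\mu(u)$. The next lemma expresses the known principle that $k$ voters correspond to polynomials of degree about $\sqrt k$ [21, 22].

**Lemma 2** *(a) Every polynomial $p$ of degree at most $d$ equals $\widetilde u$ for some $u$ with $k=4d^2$ and $\|u\|\le2\|p\|$.*

*(b) If $\|u\|\le1$, then $\|(\widetilde u^\circ)''\|\le4k$ and $E_d(\widetilde u)\le\min(1,64k^2/d^4)$.*

**Proof** (a) Write $p(w)=q(x)$ with $x=2w-1=\cos t$. Then $w(1-w)p''(w)=(p^\circ)''(t)+xq'(x)$, whose absolute value is at most $A=2d^2\|p\|$. For $0<w<1$, Taylor's formula gives
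$$|p(v)-p(w)-p'(w)(v-w)|\le A\,\mathrm{kl}(v\|w)\le\frac{A(v-w)^2}{w(1-w)}.$$
Average over $v=a/k$ with $a\sim\mathrm{Bin}(k,w)$. The Bernstein operator, which maps $p$ to the function $w\mapsto\mathbf E\,p(a/k)$, thus moves $p$ by at most $A/k=\|p\|/2$. It also preserves the space of polynomials of degree at most $d$. Its inverse on that space therefore exists and has norm at most 2.

(b) Assume $k\geq1$. For complex $t$,
$$|\widetilde u^\circ(t)|\le\big(|\cos\tfrac t2|^2+|\sin\tfrac t2|^2\big)^k=\cosh^k(\mathrm{Im}\,t)\le e^{k(\mathrm{Im}\,t)^2/2}.$$
Cauchy's estimate with radius $k^{-1/2}$ bounds the $j$-th derivative on the real line by $j!\sqrt e\,k^{j/2}$. Take $j=2$ for the first claim, and $j=4$ in Favard's inequality for the second. ∎

Let
$$\Gamma_\zeta(\kappa)\overset{\text{def}}{=}\sup\{\mu(\zeta)-\nu(\zeta):\Delta(\nu\|\mu)\le\kappa\}.$$
By Section 3, for continuous $\zeta$ this is asymptotically the best bound on $\zeta_Q-\widehat{\zeta_Q}$, as a function of $\kappa$ alone, that a fixed prior can give.

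**Theorem 3** *For every continuous $\zeta$ and $0<\kappa\le1$,*
$$\frac{\sqrt\kappa}{12}\Big(\sum_{d\le\kappa^{-1/2}}d\,E_d(\zeta)^2\Big)^{1/2}\le\Gamma_\zeta(\kappa)\le48\sqrt\kappa\sum_{d\le\kappa^{-1/2}}E_d(\zeta).$$

**Proof** Write $e_j=E_{2^j}(\zeta)$, and choose $l$ with $2^l\le\kappa^{-1/2}<2^{l+1}$.

For the upper bound, let $p_j$ be the best approximation of $\zeta$ of degree less than $2^j$. By Lemma 2(a),
$$p_{j+1}-p_j=\widetilde u_j,\quad\text{with }k_j=4^{j+2}\text{ voters and }\|u_j\|\le4e_j.\tag{9}$$
Pinsker's inequality gives $|(\mu-\nu)(\widetilde u_j)|\le4e_j\sqrt{2k_j\kappa}\le24\sqrt\kappa\,2^je_j$. The constant $p_0$ contributes nothing, and $\zeta-p_l$ contributes at most $2e_l\le4\sqrt\kappa\,2^le_l$. Sum these terms and use $2^je_j\le2\sum_{2^{j-1}<d\le2^j}E_d(\zeta)$.

For the lower bound, let $A^2=\sum_{j\le l}4^je_j^2$, and assume $A>0$. By the Hahn-Banach theorem, there are signed measures $\sigma_j$ of total variation one that annihilate the polynomials of degree less than $2^j$ and satisfy $\sigma_j(\zeta)=e_j$. Lemma 2(b) yields
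$$\|B_k\sigma_j\|_1=\sup_{\|u\|\le1}\sigma_j(\widetilde u)\le\min(1,64k^2/16^j).$$
For $0\le j\le l$, put
$$\alpha_j=\frac{4^je_j^2}{2A^2}+\frac{4^j}{2\sum_{i\le l}4^i},\qquad t_j=2^j\sqrt{\frac{\kappa\alpha_j}{32}} .$$
The $\alpha_j$ sum to one. Also $\alpha_j\ge\frac38\kappa4^j$, which implies $t_j\le\alpha_j$. Hence $\mu=\sum_j\alpha_j|\sigma_j|$ and $\nu=\mu-\sum_jt_j\sigma_j$ are probability measures.

Bound $\mathrm{KL}$ by the chi-square divergence, apply Cauchy-Schwarz to the sum over $j$, and use $|B_k\sigma_j|\le B_k|\sigma_j|$:
$$\mathrm{KL}(B_k\nu\|B_k\mu)\le\sum_j\frac{t_j^2}{\alpha_j}\|B_k\sigma_j\|_1\le\frac\kappa{32}\sum_j\min\Big(4^j,\frac{64k^2}{4^j}\Big)\le\frac\kappa{32}\cdot\frac{64k}3\le k\kappa.$$
Thus $\Delta(\nu\|\mu)\le\kappa$, while $(\mu-\nu)(\zeta)=\sum_jt_je_j\ge A\sqrt\kappa/8$. Finally, $\sum_{d\le\kappa^{-1/2}}dE_d(\zeta)^2\le2A^2$. ∎

### 4.1 Results for the Sigmoid and Hinge Losses

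For the sigmoid loss $\zeta(w)=\frac12+\frac12\tanh(\beta(2w-1))$, the factor in [4] is $c=\tan\beta$, and it is infinite for $\beta\ge\pi/2$. For every $\beta\ge1$ we have $\|(\zeta^\circ)''\|\le\beta^2$. Hence $E_d(\zeta)\le\min(\frac12,\frac{\pi\beta^2}{2d^2})$ and $\sum_dE_d(\zeta)\le2\beta$. Theorem 3 gives a gap of order $\beta\sqrt\kappa$, so the blow-up comes from the Taylor expansion and is avoidable within PAC-Bayes.

For the hinge loss $\zeta(w)=\max(2w-1,0)$, a theorem of Bernstein states that $E_d(\zeta)$ is of exact order $1/d$ [21]. Therefore
$$\Gamma_\zeta(\kappa)=\Omega\big(\sqrt{\kappa\ln(1/\kappa)}\big)\qquad(\kappa\to0).$$
Rademacher contraction gives a gap of order $\sqrt\kappa$ for this loss [17]. By Corollary 1, no PAC-Bayes argument with a fixed prior can reach that rate, even one that chains over many scales.

### 4.2 Results for the Majority Vote

Let $R_Q=\mu_Q^D([\frac12,1])$ be the risk of the majority vote, with ties counted as errors. Let $\widehat R_\gamma$ be the fraction of training examples with margin at most $\gamma$. We follow the idea of [14] of treating the difference between a sampled committee and a ramp as a loss of its own. Theorem 3 controls that difference.

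**Corollary 2** *There is a universal constant $C$ such that, with probability at least $1-\delta$, for all $Q$ and all $\gamma\in(0,1]$ with $\kappa_Q\le\gamma^2$,*
$$R_Q\le\widehat R_\gamma+C\left(\sqrt{\frac{\kappa_Q}{\gamma^2}\,\widehat R_\gamma\ln\frac e{\widehat R_\gamma}}+\frac{\kappa_Q}{\gamma^2}\ln\frac{e\gamma^2}{\kappa_Q}\right).$$

**Proof** Work on the event of Theorem 1, with $\mu=\mu_Q^D$, $\nu=\widehat\mu_Q$ and $\kappa=\kappa_Q$. Put
$$r=\tfrac14\max(\widehat R_\gamma,\kappa/\gamma^2),\qquad k=\lceil8\gamma^{-2}\ln(1/r)\rceil,\qquad u(a)=I\big(a/k\ge\tfrac12-\tfrac\gamma4\big).$$
By Hoeffding's inequality, $\widetilde u\ge1-r$ on $[\frac12,1]$ and $\widetilde u\le r$ on $[0,\frac{1-\gamma}2]$. Since $\mathrm{kl}(\nu(\widetilde u)\|\mu(\widetilde u))\le k\kappa$,
$$(\mu-\nu)(\widetilde u)\le\sqrt{2(\widehat R_\gamma+r)k\kappa}+2k\kappa.\tag{10}$$

Choose a smooth nondecreasing $\omega$ that equals $0$ on $[0,r]$, the identity on $[2r,1-2r]$, and $1$ on $[1-r,1]$, with $\omega'=O(1)$ and $\omega''=O(1/r)$. Then $R_Q-\widehat R_\gamma\le(\mu-\nu)(\omega\circ\widetilde u)$. The function $\psi=\omega\circ\widetilde u-\widetilde u$ satisfies $\|\psi\|\le2r$.

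By Lemma 2(b), $v=\widetilde u^\circ$ has $|v''|\le4k$. As $v$ and $1-v$ are nonnegative on the real line, $(v')^2\le8k\min(v,1-v)$. Since $\omega''(v)$ vanishes unless $\min(v,1-v)\le2r$,
$$(\psi^\circ)''=\omega''(v)(v')^2+(\omega'(v)-1)v''=O(k).$$
Thus $E_d(\psi)=O(\min(r,k/d^2))$, and Theorem 3 gives $(\mu-\nu)(\psi)=O(\sqrt{rk\kappa})$. Add this to Equation 10 and substitute $r$ and $k$. ∎

This is the tight margin bound of [14], with $\ln|\mathcal H|$ replaced by $\mathrm{KL}(Q\|P)+\ln\frac{2(m+1)}\delta$. Its dependence on $\delta$ is weaker, but it holds for infinite classes and rewards posteriors of high entropy.

### 4.3 Results for Reductions to a Gibbs Risk

We finally consider the most general version of the method of [4]. Say that $\zeta:[0,1]\to[0,1]$ is *reducible with factor $K$* if there is a constant $K'$ with the following property. For all finite $\mathcal X$ and $\mathcal H$ and every prior $P$, there is a prior $\overline P$ on functions $\ell:\mathcal Z\to\{0,1\}$ such that each $Q\ll P$ has a $\overline Q$ with
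$$\mathop{\mathbf E}_{\ell\sim\overline Q}\ell(z)=\zeta(W_Q(z))\quad\forall z,\qquad\mathrm{KL}(\overline Q\|\overline P)\le K\cdot\mathrm{KL}(Q\|P)+K'.$$
No structure is imposed on $\overline P$ or on the map $Q\mapsto\overline Q$.

Let $\mathcal R_K$ be the set of functions $\sum_{k\ge0}\pi_k\widetilde u_k$, where $u_k:\{0,\dots,k\}\to[0,1]$ and $\pi$ is a probability distribution with mean at most $K$. These are the Bernoulli factories [22, 23] that choose their number of coin tosses in advance. The construction of [4] is the case where each $u_k$ is a parity and $K=\overline k$.

**Theorem 4** *(a) A continuous $\zeta:[0,1]\to[0,1]$ is reducible with factor $K$ if and only if $\zeta\in\mathcal R_K$.*

*(b) For a nonconstant continuous loss $\zeta$, let $\rho(\zeta)$ be the infimum of $cK$ over all $c>0$ and $K$ for which $\zeta/c$ plus some constant is reducible with factor $K$. Then*
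$$\frac1{16}\sum_{d\ge1}d\,E_d(\zeta)\le\rho(\zeta)\le512\sum_{d\ge1}d\,E_d(\zeta).$$
*In particular, such a reduction exists if and only if this series converges.*

**Proof** (a) Suppose $\zeta\in\mathcal R_K$. Draw $k\sim\pi$, then $k$ voters, then a uniform $\xi\in[0,1]$. Let $\ell(z)=I(\xi\le u_k(a))$, where $a$ counts the voters that err on $z$. Drawing the voters from $P$ gives $\overline P$, and drawing them from $Q$ gives $\overline Q$. This is a reduction with $K'=0$.

For the converse we need a closure property: if $\zeta_i\in\mathcal R_{K_i}$ converge pointwise and $\limsup K_i\le K$, the limit lies in $\mathcal R_K$. To see this, pass to a subsequence along which every $\pi_k$ and every $u_k$ converges. The bounded means make the laws $\pi$ tight, so the representation passes to the limit. Fatou's lemma bounds its mean by $K$.

Apply the reduction to the stumps on $n$ attributes. Fix $M$, draw a uniform $J$ of size $M$, and draw $\ell$ from the posterior $\overline Q_J$ associated with $Q_J$. Then
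$$\mathop{\mathbf E}_{J,\ell}D_{J,\delta_w}(\ell)=\zeta_M(w)\overset{\text{def}}{=}\mathop{\mathbf E}_{a\sim\mathrm{Bin}(M,w)}\zeta(a/M),$$
where $\delta_w$ is the point mass at $w$.

Let $L$ be the list that Lemma 1 gives for the single function $\ell$ and $\eta=(\ln n)^{-1/3}$, and put $T=J\cap L$. By Equation 6, $D_{J,\delta_w}(\ell)$ is within $2^{M+1}\eta$ of $D_{T,\delta_w}(\ell)$ for every $w$. The latter equals $\widetilde u(w)$ with $k=|T|$ and $u(a)=U(\ell\mid\sum_{j\in T}s_j=a)$. Hence $\zeta_M$ is within $2^{M+1}\eta$ of a member of $\mathcal R_{\mathbf E|T|}$.

The change of measure inequality and Equation 7 with $t=n$ give
$$\mathbf E|T|\cdot\ln n\le\mathop{\mathbf E}_J\mathrm{KL}(\overline Q_J\|\overline P)+\ln\mathop{\mathbf E}_{\ell\sim\overline P}\mathop{\mathbf E}_Jn^{|J\cap L|}\le K\ln n+K'+M^2(\ln n)^{2/3}.$$
Letting $n\to\infty$ shows that $\zeta_M\in\mathcal R_K$. Letting $M\to\infty$ then shows that $\zeta\in\mathcal R_K$.

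(b) By Lemma 2(b), every $u:\{0,\dots,k\}\to[0,1]$ satisfies
$$\sum_dd\,E_d(\widetilde u)\le\sum_dd\min(1,64k^2/d^4)\le16k.$$
With part (a), this gives the lower bound.

For the upper bound, assume that the series converges, and use Equation 9 with $c=8\sum_je_j$:
$$\frac12+\frac{\zeta-p_0}c=\sum_{j:\,e_j>0}\frac{8e_j}c\Big(\frac12+\frac{\widetilde u_j}{8e_j}\Big).$$
This function lies in $\mathcal R_K$ with $cK=128\sum_j4^je_j\le512\sum_dd\,E_d(\zeta)$. ∎

Thus every sigmoid has a reduction after rescaling, with $cK=O(\beta^2)$ for $\beta\geq1$ by Favard's inequality with $j=4$. The hinge loss has none, on any hypothesis space.

## 5 Conclusion

For priors fixed in advance, the worst-case content of the PAC-Bayes theorem about the losses of a weighted vote is the inequality $\Delta(\widehat\mu_Q\|\mu_Q^D)\le\mathrm{KL}(Q\|P)/m$, up to lower-order terms. Drawing independent voters, as in [4, 7, 8], is therefore an optimal change of hypothesis space, provided that the number of errors is kept and all committee sizes are used.

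The converse is asymptotic and uses a large class of stumps. It leaves room for better bounds on structured classes and for priors that depend on the data or on their distribution. The exact optimum over all methods of proof remains open, and the hinge loss shows that it can be smaller than $\Phi_\zeta$.
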